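# The Exact Price of Uncoded Prefetching in Broadcast Caching Networks with Two Receivers and Overlapping Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gray-Wyner compression turns a correlated library into descriptions shared by subsets of the files, which a second step then caches and delivers. Hassanzadeh, Tulino, Llorca and Erkip observed that, with two receivers and three files, this second step needs coded prefetching. This paper determines how much coded prefetching can be worth. We consider two receivers with equal caches, the worst-case demand, any number of files, and independent descriptions of arbitrary rates. For $1\le\beta\le2$, uncoded prefetching with $\beta$ times the memory achieves at most $\alpha(\beta)$ times the optimal rate, where

$$
\alpha(\beta)=\begin{cases}2-\frac34\beta, & 1\le\beta\le\frac87,\\[3pt] \frac32\beta-\sqrt{2\beta(\beta-1)}, & \frac87\le\beta\le2.\end{cases}
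$$

The factor is best possible for every $\beta$. In particular, a linear program gives the optimal rate within a factor of $5/4$. An exact solution is impossible in general: it is undecidable whether the optimal rate meets the cut-set bound, and linear prefetching can be strictly suboptimal.

## I. Introduction

Caches let one broadcast transmission serve receivers with different demands [1]. The simplest way to fill them is uncoded prefetching, in which each receiver stores a subset of the library bits. For independent files of equal size, little is lost by doing so. With two receivers it is optimal for three or more files [2], and for any number of receivers it is within a factor of 2.00884 of optimal [3].

Correlated files behave differently. The scheme of [4] and its extended version [5] first compresses the library with a Gray-Wyner network [6], so that a request for a file becomes a request for several descriptions. For three files and symmetric description rates, [4] showed that two receivers benefit from coded prefetching: in its example, coding lowers the rate by a factor of $7/6$.

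That example has three descriptions. A library of $N$ files can have $2^N-1$, all of different rates, and so offers far more opportunities for coding. We ask the following question. *Over all numbers of files and all patterns of overlap, how much rate, or how much memory, can coded prefetching save for two receivers?*

Earlier work treats particular patterns. Schemes for symmetric overlaps are given in [7]. When every description is common to the same number of files, [8] finds the best rate under uncoded prefetching in several regimes. When any set of $L$ independent files may be requested, [9] gives the optimal rate within a factor of 11. Two independent files of unequal sizes and two receivers are solved in [10]. For a single receiver with multiple requests, uncoded prefetching is optimal [11], so serving two receivers separately loses at most a factor of 2. We know of no better published bound for general overlaps.

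The contributions are as follows. All concern two receivers, equal caches, the peak rate and independent descriptions.

- We determine the worst-case loss $\alpha(\beta)$ of uncoded prefetching for every memory factor $\beta\in[1,2]$ (Theorem 5). It suffices to spend $5/4$ times the rate, or twice the memory, or $8/7$ times both. None of these can be improved.
- We identify extremal libraries. The two-file library of [1] is extremal for $\beta\le8/7$, and the two-request library of [4] is extremal at $\beta=9/7$. The whole curve is the envelope of a family containing both (Theorem 2).
- We prove two lower bounds that hold for every rate-tuple and all codes, linear or not (Theorems 3 and 4).
- We show that the exact trade-off encodes the recognition of almost entropic matroids, which is undecidable (Theorem 6).

Sec. II gives the model. Sec. III describes the uncoded scheme and the coded schemes that beat it by the most. Sec. IV proves the lower bounds and the main results, and Sec. V concludes.

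## II. System Model and Problem Statement

A sender is connected to receivers $r_1,r_2$ by an error-free broadcast link. It holds descriptions $W_1,\dots,W_n$. As in the correlation-unaware second step of [4], we take these to be independent and uniform, with $H(W_e)=(\rho_e+o(1))F$ for block length $F$.

There are $N$ files, and file $i$ consists of the descriptions indexed by a set $A_i\subseteq\{1,\dots,n\}$. In the notation of [4], description $e$ is the one indexed by the subset $\{i:e\in A_i\}$. Descriptions with the same subset may be merged. The rates together with the sets $A_i$ form the *rate-tuple* $\varrho$. We write $W_S=(W_e)_{e\in S}$, $W_{<e}=(W_1,\dots,W_{e-1})$ and $\rho(S)=\sum_{e\in S}\rho_e$.

A cache-aided coded multicast (CACM) scheme has three components.

- **Cache Encoder:** Before the demand is known, $r_k$ stores a function $Z_k$ of the descriptions. The prefetching is *uncoded* if each $Z_k$ consists of description bits at fixed positions.
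- **Multicast Encoder:** For a demand $(i,j)\in\{1,\dots,N\}^2$, the sender broadcasts a codeword $Y_{ij}$.
- **Multicast Decoders:** Receiver $r_1$ estimates $W_{A_i}$ from $(Z_1,Y_{ij})$, and $r_2$ estimates $W_{A_j}$ from $(Z_2,Y_{ij})$.

**Definition 1.** A pair $(R,M)$ is *achievable* if there is a sequence of schemes with $F\to\infty$ whose caches hold at most $(M+o(1))F$ bits, and for which every demand has expected codeword length at most $(R+o(1))F$ and vanishing error probability.

**Definition 2.** $R^*(M,\varrho)$ is the least $R$ for which $(R,M)$ is achievable. $R_U(M,\varrho)$ is the least such $R$ under uncoded prefetching, with unrestricted delivery.

The problem is to find the supremum of $R_U(\beta M,\varrho)/R^*(M,\varrho)$ over all $N$, $\varrho$ and $M$ with $R^*(M,\varrho)>0$.

In converse arguments we pass to a subsequence on which all joint entropies, divided by $F$, converge. The symbols $H$ and $I$ then denote the limits. Thus $H(W_e)=\rho_e$, $H(Z_k)\le M$ and $H(Y_{ij})\le R$. By Fano's inequality, a decoded quantity has zero conditional entropy. Put $Z=(Z_1,Z_2)$ and

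$$
f(S)=\tfrac12\big[H(W_S|Z_1)+H(W_S|Z_2)\big],\qquad g(S)=H(W_S|Z),\qquad \delta=I(Z_1;Z_2).
$$

**Lemma 1.** Let $(R,M)$ be achievable, let $T=A_i\cup A_j$, and let $S\subseteq A_i$. Then

$$R\ge f(A_i)+g(T)-g(A_i)\ge g(T),\tag{1}$$

$$2R+\delta\ge\rho(S)-g(S)+2g(T).\tag{2}$$

*Proof.* The first step is standard; see [3]. Let $Y$ be the codeword sent when $r_k$ requests $i$ and the other receiver requests $j$. Then

$$
R\ge H(Y|Z_k)=H(W_{A_i}|Z_k)+H(Y|Z_k,W_{A_i})\ge H(W_{A_i}|Z_k)+H(W_{A_j}|Z,W_{A_i}).
$$

Averaging over $k$ gives the first inequality of (1). The function

$$f(S)-g(S)=\tfrac12\big[I(W_S;Z_2|Z_1)+I(W_S;Z_1|Z_2)\big]$$

is nonnegative and nondecreasing in $S$. This completes (1) and shows that $R\ge f(S)-g(S)+g(T)$. Finally,

$$2f(S)-g(S)=\rho(S)-\delta+I(Z_1;Z_2|W_S)\ge\rho(S)-\delta,$$

which gives (2). ∎

## III. Multiple-Request CACM

### A. Uncoded Prefetching

The following scheme applies the placement of [1] to each description, with its own cached fraction $m_e\in[0,1]$. Optimizations of this kind are familiar; see, e.g., [12].

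- **Cache Encoder:** A fraction $(2m_e-1)^+$ of $W_e$ is stored at both receivers. A fraction $\min\{m_e,1-m_e\}$ is stored only at $r_1$, and an equal fraction only at $r_2$. The remaining fraction $(1-2m_e)^+$ is not stored.
- **Multicast Encoder:** For demand $(i,j)$, the sender transmits the unstored bits of $W_{A_i\cup A_j}$. It then transmits the XOR of two strings, padding the shorter with zeros: the bits of $W_{A_i}$ stored only at $r_2$, and the bits of $W_{A_j}$ stored only at $r_1$.

Let $\pi$ be the distribution of a random demand $(D,D')$. Define

$$a_e=\mathbb P(e\in A_D),\qquad b_e=\mathbb P(e\in A_{D'}\setminus A_D),\qquad s_e=a_e+b_e\le1,$$

and, for $\lambda\ge0$,

$$
\phi_\lambda(a,b)=\min\Big\{a+b,\ \frac{a+\lambda}2,\ \lambda\Big\},\qquad \Phi_\lambda(\pi)=\sum_e\rho_e\,\phi_\lambda(a_e,b_e).
$$

**Theorem 1.** For every rate-tuple,

$$
R_U(M,\varrho)=\min_{m}\ \max_{i,j}\Big[\sum_{e\in A_i}\rho_e(1-m_e)+\sum_{e\in A_j\setminus A_i}\rho_e(1-2m_e)^+\Big],\tag{3}
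$$

where the minimum is over $m\in[0,1]^n$ with $\sum_e\rho_em_e\le M$. Equivalently,

$$R_U(M,\varrho)=\sup_{\pi,\ \lambda\ge0}\big[\Phi_\lambda(\pi)-\lambda M\big].\tag{4}$$

*Proof.* Since $(1-2m)^++\min\{m,1-m\}=1-m$, the rate of the scheme for demand $(i,j)$ is the larger of the brackets in (3) for $(i,j)$ and $(j,i)$.

Conversely, take any uncoded placement, and let $m_e$ be the average of the fractions of $W_e$ held by the two receivers. At least a fraction $(1-2m_e)^+$ is held by neither. Hence (1) bounds $R$ below by every bracket in (3).

For (4), introduce a multiplier $\lambda$ for the memory constraint, replace the maximum by an average under $\pi$, and apply the minimax theorem. The minimization then separates over $e$. The function $a(1-m)+b(1-2m)^++\lambda m$ is piecewise linear, and its values at the breakpoints $m=0,\frac12,1$ are the three terms of $\phi_\lambda(a,b)$. ∎

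Thus $R_U$ is the value of a linear program whose size is polynomial in $N$ and $n$.

### B. A $k$-Request Scheme with Coded Prefetching

Let $n/2\le k<n$ and $q=k/n$. Take $n$ descriptions of rate $1/n$, with one file for each $k$-subset of them. The following scheme extends the coded placements of [1] and [4].

Split each description into two halves, regarded as symbols of a large field. Receiver $r_1$ stores the syndrome of the $n$ first halves under an $[n,k]$ MDS code, and $r_2$ does the same for the second halves. For demand $(i,j)$, send the first halves of $W_{A_j}$ and the second halves of $W_{A_i}$.

A syndrome and any $k$ symbols determine all $n$ symbols. So $r_1$ recovers all first halves, $r_2$ recovers all second halves, and both demands are met. The scheme achieves $M=(1-q)/2$ and $R=q$.

Define

$$
\ell_q(\beta)=\frac1q\Big[1-\frac{\beta(1-q)(2-q)}2\Big]=\frac{3\beta}2-\frac{\beta q}2-\frac{\beta-1}q .
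$$

**Theorem 2.** For this rate-tuple, $M=(1-q)/2$ and $1\le\beta\le2$,

$$R_U(\beta M,\varrho)\ge\ell_q(\beta)\,R^*(M,\varrho).$$

*Proof.* Let $\pi$ be uniform on the demands with $A_i\cup A_j=\{1,\dots,n\}$. By symmetry, $a_e=q$ and $b_e=1-q$, so $\Phi_{2-q}(\pi)=1$. By (4),

$$R_U(\beta M,\varrho)\ge1-(2-q)\beta M=q\,\ell_q(\beta).$$

Since $\ell_q(\beta)>0$ and $R^*(M,\varrho)\le q$, the claim follows. ∎

For $1<\beta\le2$, the maximum of $\ell_q(\beta)$ over $q>0$ is at $q=\sqrt{2(\beta-1)/\beta}$. This point lies in $[\frac12,1]$ exactly when $\beta\ge\frac87$. Consequently, the function in the abstract is

$$\alpha(\beta)=\max_{1/2\le q\le1}\ell_q(\beta).\tag{5}$$

For $\beta\ge\frac87$ it is also the maximum over $0<q\le1$. Note that $\alpha(\beta)\ge\ell_1(\beta)=1$.

**Example 1.** The case $(n,k)=(2,1)$ is the two-file library of [1], and $\ell_{1/2}(\beta)=2-\frac34\beta$. The case $(n,k)=(3,2)$ is the common-to-two sublibrary of [4]. Here $\ell_{2/3}(1)=\frac76$ is the ratio found in [4], and $\ell_{2/3}(\frac97)=\frac{15}{14}=\alpha(\frac97)$.

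## IV. Optimality Results

### A. Lower Bounds on $R^*(M,\varrho)$

By (4), we must bound $\Phi_\lambda(\pi)$ in terms of an arbitrary achievable pair. The first bound shows that coding gains nothing against independent requests when $\lambda\le1$. It combines the treatment of the second cache in [3] with an ordering of the descriptions by popularity, in the spirit of [11].

**Theorem 3.** Let $(R,M)$ be achievable. If $D$ and $D'$ are independent under $\pi$, and $0\le\lambda\le1$, then

$$R+\lambda M\ge\Phi_\lambda(\pi).$$

*Proof.* Let $c_e=\mathbb P(e\in A_{D'})$, so that $b_e=(1-a_e)c_e$. Put

$$t_e=\min\Big\{c_e,\ \frac{(\lambda-a_e)^+}{2(1-a_e)}\Big\}\le\frac12,$$

with $t_e=0$ if $a_e=1$. Number the descriptions so that $t_1\le\dots\le t_n$. Fix $i$ and define

$$
z_e=\tfrac12\sum_kI(W_e;Z_k|W_{<e}),\qquad z_e^i=\tfrac12\sum_kI(W_e;Z_k|W_{<e},W_{A_i}),\qquad v_e^i=I(W_e;Z|W_{<e},W_{A_i}).
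$$

Then $0\le z_e\le\rho_e$ and $\sum_ez_e\le M$. For $e\in A_i$ we have $z_e^i=v_e^i=0$. For $e\notin A_i$, independence of the descriptions gives $z_e^i\ge z_e$.

The caches are functions of the descriptions, so for every $l$,

$$
\sum_{e\ge l}v_e^i=H(Z|W_{<l},W_{A_i})\le\sum_kH(Z_k|W_{<l},W_{A_i})=2\sum_{e\ge l}z_e^i .
$$

Since $t_e$ is nonnegative and nondecreasing, summation by parts gives $\sum_et_ev_e^i\le2\sum_et_ez_e^i$.

By the chain rule,

$$g(A_i\cup A_j)-g(A_i)\ge\sum_{e\in A_j\setminus A_i}(\rho_e-v_e^i),$$

and every summand is nonnegative. Average over $j$ with the law of $D'$ and use $c_e\ge t_e$. The average of the left side is then at least $\sum_{e\notin A_i}t_e(\rho_e-2z_e^i)$. Also,

$$f(A_i)=\rho(A_i)-\sum_ez_e+\sum_{e\notin A_i}z_e^i .$$

Substituting both in (1), and using $1-2t_e\ge0$ and $z_e^i\ge z_e$, we obtain

$$R\ge\rho(A_i)-\sum_ez_e+\sum_{e\notin A_i}\big[t_e\rho_e+(1-2t_e)z_e\big].$$

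Now average over $i$ with the law of $D$. With $B_e=(1-a_e)t_e$, this gives

$$R+\lambda M\ge\sum_e\big[\rho_e(a_e+B_e)+z_e(\lambda-a_e-2B_e)\big].$$

If $a_e\le\lambda$, then $B_e=\min\{b_e,(\lambda-a_e)/2\}$, and the summand is at least $\rho_e(a_e+B_e)$. If $a_e>\lambda$, then $B_e=0$, and $z_e\le\rho_e$ makes the summand at least $\rho_e\lambda$. In both cases it is at least $\rho_e\phi_\lambda(a_e,b_e)$. ∎

The worst-case distribution in (4) need not be a product. The second bound applies to every $\pi$ and leaves one weight per description free.

**Theorem 4.** Let $(R,M)$ be achievable and let $\pi$ be arbitrary. Let $\mu,\nu,y,x_1,\dots,x_n\ge0$ satisfy $x_e+y\le\frac12\min\{\mu,\nu\}$ for all $e$. Then

$$
\mu R+\nu M\ge\sum_e\rho_e\Big[x_ea_e+yb_e+\min\Big\{(\mu-x_e-y)s_e,\ \frac\nu2\Big\}\Big].\tag{6}
$$

*Proof.* Number the descriptions so that $x_1\ge\dots\ge x_n$. Put $u_e=H(W_e|Z,W_{<e})\in[0,\rho_e]$ and $u(S)=\sum_{e\in S}u_e$. The chain rule gives $g(S)\ge u(S)$ and

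$$2M\ge\delta+H(Z)=\delta+\sum_e(\rho_e-u_e).\tag{7}$$

Averaging (1) under $\pi$ shows that $\sigma:=R-\sum_es_eu_e$ is nonnegative.

Let $G=\{1,\dots,l\}$, $T=A_i\cup A_j$ and $S=A_i\cap G$. Then

$$g(T)-g(S)\ge H(W_{T\setminus G}|Z,W_G)\ge u(T\setminus G).$$

Hence (2) yields

$$2R+\delta\ge\rho(A_i\cap G)+2u(T)-u(T\cap G).$$

Averaging under $\pi$, we get

$$\sum_{e\le l}(\rho_ea_e-u_es_e)\le2\sigma+\delta\qquad\text{for every }l.\tag{8}$$

Repeat the argument with $i$ and $j$ exchanged and $l=n$. Since $\mathbb P(e\in A_{D'})\ge b_e$, it gives

$$\sum_e(\rho_eb_e-u_es_e)\le2\sigma+\delta.\tag{9}$$

Multiply (8) by $x_l-x_{l+1}\ge0$, where $x_{n+1}=0$, sum over $l$, and add $y$ times (9). The result is

$$
\sum_e\big[\rho_e(x_ea_e+yb_e)-u_e(x_e+y)s_e\big]\le(x_1+y)(2\sigma+\delta)\le\mu\sigma+\frac\nu2\,\delta .
$$

Together with (7) and the definition of $\sigma$, this gives

$$
\mu R+\nu M\ge\sum_e\Big[\rho_e(x_ea_e+yb_e)+u_e(\mu-x_e-y)s_e+(\rho_e-u_e)\frac\nu2\Big].
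$$

Inequality (6) follows because $0\le u_e\le\rho_e$. ∎

### B. The Price of Uncoded Prefetching

**Theorem 5.** For two receivers with equal caches, any number of files, any rate-tuple $\varrho$ of independent descriptions, any $M\ge0$ and any $\beta\in[1,2]$,

$$R_U(\beta M,\varrho)\le\alpha(\beta)\,R^*(M,\varrho).$$

For no $\beta\in[1,2]$ can $\alpha(\beta)$ be replaced by a smaller constant.

The proof rests on three consequences of the lower bounds.

**Lemma 2.** Let $(R,M)$ be achievable and let $\pi$ be arbitrary.

(a) If $0\le\lambda\le\frac65$, then $\Phi_\lambda(\pi)\le\frac6{6-\lambda}R+\lambda M$.

(b) If $\lambda\ge\frac65$, then $\Phi_\lambda(\pi)\le\frac54R+\lambda M$.

(c) If $\frac87\le\beta\le2$ and $\lambda\ge\frac2\beta-1$, then $\Phi_\lambda(\pi)\le\alpha(\beta)R+\beta\lambda M$.

*Proof.* Each part reduces to an inequality for a single description. We drop the index $e$ and write $\phi=\phi_\lambda(a,b)$.

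**(a)** The case $\lambda=0$ is trivial. Otherwise put

$$\theta=1-\frac\lambda6,\qquad \eta=\frac\lambda6\Big(1+\frac1{3-\lambda}\Big).$$

Then $\theta\ge\frac45$, $\eta\le\frac{14}{45}<\frac13$ and $\theta\lambda<1$.

We replace $\pi$ by a product distribution. The first request follows the law of $D$ with probability $\theta$, and that of $D'$ otherwise. Independently, the second follows the law of $D$ with probability $\eta$, and that of $D'$ otherwise. The two requests contain the description with probabilities at least

$$a'=\theta a+(1-\theta)b,\qquad c'=\eta a+(1-\eta)b.$$

Let $\psi(a,b)=a'+c'-a'c'$, which is nondecreasing in $a$ and $b$ on $[0,1]^2$. Theorem 3, applied with $\theta\lambda$ in place of $\lambda$, gives

$$R+\theta\lambda M\ge\sum_e\rho_e\min\Big\{\psi(a_e,b_e),\ \frac{\theta a_e+\theta\lambda}2,\ \theta\lambda\Big\}.$$

It therefore suffices to prove that $\psi(a,b)\ge\theta\phi$.

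First suppose that $a+2b=\lambda$, and write $(a,b)=(\frac\lambda3+2w,\frac\lambda3-w)$. Then $a'=\frac\lambda3+(3\theta-1)w$ and $c'=\frac\lambda3+(3\eta-1)w$. Our choices of $\theta$ and $\eta$ satisfy

$$\frac{2\lambda}3-\frac{\lambda^2}9=\frac{2\theta\lambda}3,\qquad\Big(1-\frac\lambda3\Big)(3\theta+3\eta-2)=\theta .$$

So the constant and linear terms in $w$ cancel, leaving

$$\psi(a,b)-\theta(a+b)=(3\theta-1)(1-3\eta)w^2\ge0.$$

The left side is a linear form in $(a,b)$ minus the quadratic form $a'c'$, which is nonnegative for $a,b\ge0$. It therefore stays nonnegative when $(a,b)$ is scaled by a factor in $[0,1]$. This covers all $a,b\ge0$ with $a+2b\le\lambda$.

If $a+2b>\lambda$, put $\bar a=\min\{a,\lambda\}\le a$ and $\bar b=(\lambda-\bar a)/2\le b$. Then

$$\psi(a,b)\ge\psi(\bar a,\bar b)\ge\theta(\bar a+\bar b)\ge\theta\phi.$$

**(b)** Apply Theorem 4 with $\mu=\frac54$, $\nu=\lambda$, $y=\frac18$ and

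$$x=\frac1a\Big(\phi-\frac\lambda2-\frac b8\Big)^+.$$

If $a=0$, the numerator vanishes and we take $x=0$.

We first check that the weights are admissible. We have $b\ge\phi-a$. Also $\phi\le\frac45\cdot\frac{a+\lambda}2+\frac15$, since $\phi\le1$. Hence

$$\phi-\frac\lambda2-\frac b8\le\frac{7\phi}8+\frac a8-\frac\lambda2\le\frac{19a}{40}+\frac{7-6\lambda}{40}\le\frac{19a}{40}.$$

Thus $x+y\le\frac35\le\frac12\min\{\mu,\nu\}$.

We next show that the bracket in (6) is at least $\phi$. By the definition of $x$, we have $xa+\frac b8+\frac\lambda2\ge\phi$. It remains to show that

$$xa+\frac b8+\Big(\frac98-x\Big)s\ge\phi.$$

This is clear if $x=0$. Otherwise put $q=a/\phi$, which lies in $(0,1]$ because $\lambda\ge1$. From $\phi-\frac\lambda2\le\frac a2$ and $b\ge\phi-a$ we get $x\le\frac{5q-1}{8q}$. Using also $s\ge\phi$,

$$
xa+\frac b8+\Big(\frac98-x\Big)s\ \ge\ \phi\Big[\frac54-\frac q8-x(1-q)\Big]\ \ge\ \phi\Big[1+\frac{(2q-1)^2}{8q}\Big]\ \ge\ \phi .
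$$

**(c)** Apply Theorem 4 with $\mu=\alpha(\beta)$, $\nu=\beta\lambda$, $y=0$ and

$$x=\frac1a\Big(\phi-\frac{\beta\lambda}2\Big)^+,$$

again taking $x=0$ if $a=0$, when the numerator vanishes. Averaging two of the terms that define $\phi$ gives

$$\phi\le(2-\beta)\frac{a+\lambda}2+(\beta-1)\lambda=\Big(1-\frac\beta2\Big)a+\frac{\beta\lambda}2.$$

So $x\le1-\frac\beta2$. This is at most $\frac12\min\{\mu,\nu\}$, because $\mu\ge1$ and $\beta\lambda\ge2-\beta$.

By the definition of $x$, we have $xa+\frac\nu2\ge\phi$. It remains to show that $xa+(\mu-x)s\ge\phi$. This is clear if $x=0$. Otherwise put $q=a/\phi>0$, so that

$$xa+(\mu-x)s\ge\phi\,[\mu-x(1-q)].$$

If $q\ge1$ we are done. If $q<1$, then $\lambda\ge2\phi-a$ gives $x\le\frac\beta2-\frac{\beta-1}q$. Hence

$$1+x(1-q)\le1+\Big(\frac\beta2-\frac{\beta-1}q\Big)(1-q)=\ell_q(\beta)\le\alpha(\beta)=\mu .\qquad∎$$

*Proof of Theorem 5.* Let $R=R^*(M,\varrho)$. By (4), it suffices to show that

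$$\Phi_\lambda(\pi)\le\alpha(\beta)R+\beta\lambda M\qquad\text{for all }\pi\text{ and all }\lambda\ge0.\tag{10}$$

*Case $\beta=1$.* Use Lemma 2(a) and (b), noting that $\frac6{6-\lambda}\le\frac54$ for $\lambda\le\frac65$.

*Case $\frac87\le\beta\le2$.* Lemma 2(c) covers $\lambda\ge\frac2\beta-1$. Suppose that $\lambda<\frac2\beta-1$, and put

$$\beta_0=\frac2{1+\lambda}\in(\beta,2],\qquad q_0=\sqrt{1-\lambda}\in[\tfrac12,1].$$

Then $q_0^2=2(\beta_0-1)/\beta_0$, so $\alpha(\beta_0)=\ell_{q_0}(\beta_0)$. Consider the inequality

$$\Phi_\lambda(\pi)\le\ell_{q_0}(t)R+t\lambda M,$$

which is affine in $t$. It holds at $t=\beta_0$ by Lemma 2(c). It holds at $t=1$ by Lemma 2(a), because

$$\ell_{q_0}(1)=\frac{3-\sqrt{1-\lambda}}2\ge1+\frac\lambda4\ge\frac6{6-\lambda}.$$

It therefore holds at $t=\beta$. Since $\ell_{q_0}(\beta)\le\alpha(\beta)$ by (5), this gives (10).

*Case $1<\beta<\frac87$.* Here $\alpha$ is affine, and (10) holds at both ends of the interval.

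Finally, rational $q$ are dense in $[\frac12,1]$. Theorem 2 and (5) therefore show that $\alpha(\beta)$ cannot be lowered. ∎

**Remark 1.** The uncoded scheme decodes correctly for every value of the descriptions, so it can follow any Gray-Wyner encoder. For an arbitrary memoryless source, take the infimum in Theorem 5 over its Gray-Wyner region. This shows that restricting the correlation-unaware two-step schemes of [4] to uncoded prefetching costs at most $\alpha(\beta)$. When the files are themselves collections of independent subfiles, Theorem 5 compares with the unrestricted optimum. For other sources it makes no claim about schemes that bypass Gray-Wyner compression.

### C. Hardness of the Exact Trade-Off

A matroid is *almost entropic* if its rank function is a limit of joint entropy functions. Such limits form a closed convex cone [13]. We use two known results.

- No algorithm decides whether a given finite matroid is almost entropic [14].
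- Some linear inequality holds for the rank functions of all subspace arrangements over finite fields of odd characteristic and is violated by the Fano matroid. Another holds in even characteristic and is violated by the non-Fano matroid [15, Sec. 6].

Encoding matroids in a broadcast problem is an idea from index coding [15], [16]. There, each constraint is imposed by its own receiver. Here only two receivers are available, and every pair of files may be requested.

**Theorem 6.** From a finite matroid one can compute a rational rate-tuple $\varrho$ and a rational $M$ such that $R^*(M,\varrho)$ equals the cut-set bound $\max_{i,j}\rho(A_i\cup A_j)-2M$ if and only if the matroid is almost entropic. Hence this equality is undecidable when $N$ is part of the input. Moreover, for some rate-tuple and cache capacity, no scheme whose caches are linear over a finite field is optimal.

*Proof.* Let the matroid have ground set $Q$ and rank function $r$. Adding loops if necessary, assume $|Q|\ge2$.

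**Construction.** The *core* consists of unit-rate descriptions indexed by $Q\times\{0,1\}$. For $P\subseteq Q$, write $P^0=P\times\{0\}$ and $P^1=P\times\{1\}$. For a subset $S$ of the core, let $P(S)$ be the set of elements with both copies in $S$, and put

$$r'(S)=|S|-|P(S)|+r(P(S)).$$

This is at most $r_0:=|Q|+r(Q)$.

For each $P\subseteq Q$, choose a basis $B_P$ with $|B_P\cap P|=r(P)$. Create two *tests*, each consisting of two files.

- The files of the *small* test have core parts $P^0$ and $P^1$.
- The files of the *large* test have core parts $Q^0\cup B_P^1$ and $Q^1$.

The core part $S$ of every file satisfies $r'(S)=|S|$.

For each $P$, also create two *pads*. The first has rate $|P|+r(P)$ and is withheld from both tests of $P$. The second has rate $r_0-|P|-r(P)$ and is withheld from the large test of $P$ only.

Split each pad into descriptions of equal rate, one for each way of choosing one file from every test. Such a description belongs to the chosen file of every test from which its pad is not withheld. Put

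$$R=2^{|Q|}r_0,\qquad M=\tfrac12\big(|Q|-r(Q)\big).$$

The pads have total rate $R$, and $R\ge4r_0$.

Suppose that $A_i\cup A_j$ has core part $S$ and pad rate $p$. If $i$ and $j$ are the two files of one test, then $p=R-r'(S)$. Otherwise the two files cover at most $3/4$ of each pad, so $p\le\frac34R\le R-r_0$. In all cases,

$$p+r'(S)\le R.\tag{11}$$

Since $|S|-r'(S)=|P(S)|-r(P(S))\le2M$, we have $\rho(A_i\cup A_j)\le R+2M$, with equality for the large tests. So $R$ is the cut-set bound.

**Achievability.** Suppose that the matroid is almost entropic, and let $\varepsilon>0$. Take many independent copies of approximating variables and compress each component. This gives an integer $L$ and variables $\xi_e\in\{0,1\}^L$, $e\in Q$, with $|H(\xi_P)-Lr(P)|\le\varepsilon L$ for all $P$. Entropies in this part of the proof are not normalized.

Regard each core description as a sequence of $L$-bit letters. Use the test channel

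$$V_e=W_{(e,0)}\oplus W_{(e,1)}\oplus\xi_e,\qquad e\in Q,$$

with $\xi$ independent of the letters. Then $V$, $W_{Q^0}$ and $\xi$ are mutually independent. Hence $|H(W_S|V)-Lr'(S)|\le\varepsilon L$ for all core sets $S$, and $I(W_{\rm core};V)\le(2M+\varepsilon)L$.

Split the block into two halves. By the covering lemma, $r_1$ can store a $V$-codeword jointly typical with the first half of the core, using memory at most $M+\varepsilon$. Receiver $r_2$ does the same for the second half.

For a demand with core parts $S_i$ and $S_j$, send the requested pad descriptions uncoded. On the first half, send $W_{S_j}$ uncoded, and then send $W_{S_i}$ compressed conditionally on $W_{S_j}$ and the codeword. Treat the second half symmetrically. Up to the usual arbitrarily small typicality overhead, each half costs at most

$$\tfrac12\big[|S_j|+r'(S_i\cup S_j)-r'(S_j)+2\varepsilon\big]=\tfrac12r'(S_i\cup S_j)+\varepsilon .$$

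By (11), letting $\varepsilon\to0$ shows that $(R,M)$ is achievable.

**Converse.** Suppose that $(R,M)$ is achievable. Let $T$ be the union of the two files of a large test. By (1) and $H(Z)\le2M-\delta$,

$$R\ge g(T)=\rho(T)-H(Z)+H(Z|W_T)\ge R+\delta+H(Z|W_T).$$

Therefore $\delta=0$, $g(T)=R$ and $H(Z|W_T)=0$.

Independence of the descriptions gives

$$I(Z;W_{T\setminus T'}|W_{T\cap T'})\le I(Z;W_{T\setminus T'}|W_{T'}),$$

and hence $H(Z|W_{T\cap T'})\le H(Z|W_T)+H(Z|W_{T'})$ for any sets $T,T'$. Every pad is withheld from some large test, so $H(Z|W_{\rm core})=0$. It follows that each pad description adds its full rate to $g$.

Apply (2) to a large test with $S=A_i$. Since $\delta=0$ and $g(T)=R$, it gives $g(A_i)=\rho(A_i)$. Thus

$$g(Q^0\cup B_P^1)=|Q|+|B_P|.\tag{12}$$

Applying (1) to a small test gives

$$g(P^0\cup P^1)\le|P|+r(P).\tag{13}$$

Define $\gamma(P)=H(W_{P^1}|Z,W_{Q^0})$. By (12), the descriptions in $Q^0\cup B_P^1$ have full joint entropy given $Z$. Hence $g(P^0)=|P|$ and $\gamma(P)\ge|B_P\cap P|=r(P)$. By (13),

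$$\gamma(P)\le g(P^0\cup P^1)-g(P^0)\le r(P).$$

So $\gamma=r$. Now $\gamma$ is a limit of scaled conditional entropy functions, and each of these is a nonnegative combination of entropy functions. The matroid is therefore almost entropic. Undecidability follows from [14].

**Linear caches.** If the caches are linear, those conditional entropy functions are multiples of rank functions of subspace arrangements. Take the direct sum of the Fano and non-Fano matroids. Its rank function is a sum of two linearly representable rank functions, so it is almost entropic and $(R,M)$ is achievable.

Suppose that linear caches achieved $(R,M)$. Pass to a subsequence on which the characteristic is always even or always odd. Then $r$ would satisfy one of the two inequalities of [15] on both summands, which is a contradiction. ∎

## V. Conclusions

For two receivers with equal caches, we have determined the worst-case price of uncoded prefetching in the second step of Gray-Wyner based caching, over all numbers of files and all rate-tuples. The price is the curve $\alpha(\beta)$, which falls from $5/4$ at equal memory to $1$ at double memory. At equal memory, no pattern of overlap makes coding more valuable than it is for two independent files. Once the memory factor exceeds $8/7$, the extremal libraries have overlapping files, and the three-file library of [4] is one of them. Although a linear program comes this close to the optimal rate, exact equality with even the cut-set bound is undecidable. The corresponding curves for more receivers and for unequal caches remain open.
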